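# SHARP ORACLE BOUNDS FOR THE GAP VECTOR OF A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES WITH TWO INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the general system of variational inequalities with parameters $\lambda,\mu>0$ for an $\alpha$- and a $\beta$-inverse-strongly monotone mapping. We determine how accurately $N$ evaluations of these mappings locate the gap vector $x^*-y^*$ of a solution, when $x^*$ lies within distance $R$ of a given point. The worst case is taken over all real Hilbert spaces and closed convex feasible sets, and operations with the feasible set are free. For every $N$ and every prescribed order of evaluations, the minimax error is given exactly by a semidefinite program with $4\times4$ blocks. Put $s=\lambda/\alpha$ and $t=\mu/\beta$. When the order is also optimized, the error is asymptotic to $R\sqrt{(s+t)/(4-s-t)}\,N^{-1/2}$ if $s+t<4$, and to $2R|s-t|^{-1/2}N^{-1/4}$ if $s+t=4$ and $s\ne t$. In all other cases it does not tend to zero. The lower bounds hold for randomized methods as well. As an application, for $s,t<2$ and suitable control sequences, Kumam's relaxed extragradient scheme approximates the gap vector with the best possible order.

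MSC(2020): Primary: 47J25, 65Y20; Secondary: 47H09, 49J40, 90C22.

Keywords: System of variational inequalities, relaxed extragradient method, gap vector, oracle complexity, lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Let $A$ be such a mapping, let $B:C\to H$ be $\beta$-inverse-strongly monotone, and let $\lambda,\mu>0$. The *general system of variational inequalities* of Ceng, Wang and Yao [4] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,\,z-x^*\rangle\ge0,\\ \langle\mu Bx^*+y^*-x^*,\,z-y^*\rangle\ge0,\end{cases}\qquad\forall z\in C.\tag{1.1}$$
Equivalently, $x^*=P_C(y^*-\lambda Ay^*)$ and $y^*=P_C(x^*-\mu Bx^*)$. We write $\Omega$ for the set of first components of solutions.

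By analogy with alternating projections [2], we call $x^*-y^*$ the *gap vector*. When all solutions share one gap vector, it vanishes exactly when the classical variational inequalities for $A$ and $B$ have a common solution.

Ceng, Wang and Yao treated (1.1) for $\lambda<2\alpha$ and $\mu<2\beta$ by a relaxed extragradient method. Kumam [9] added the resolvent $T_r$ of a monotone equilibrium bifunction $f$, and studied the scheme
$$\begin{cases}x_1=u,\qquad u_n=T_{r_n}x_n,\qquad y_n=P_C(u_n-\mu Bu_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_C(y_n-\lambda Ay_n),\end{cases}\tag{1.2}$$
where $S:C\to C$ is nonexpansive. Under the hypotheses of [9, Theorem 3.1], $\{x_n\}$ converges strongly to the point $x^*$ nearest to $u$ in $F(S)\cap\Omega\cap EP(f)$. Here $F(S)$ is the fixed point set of $S$, and $EP(f)$ is the set of equilibria of $f$. The proof rests on the three limits [9, (3.15), (3.17)]
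$$u_n-y_n\to x^*-y^*,\qquad Ay_n\to Ay^*,\qquad Bu_n\to Bx^*.\tag{1.3}$$

As is usual for nonexpansive problems, $x^*$ itself cannot be approximated at a uniform rate. The quantities in (1.3) can. We ask how far these three convergence statements can be improved by any method.

The closest quantitative results concern a single nonexpansive mapping. Lieder [11] found the exact $O(1/N)$ residual bound for Halpern's iteration, and Park and Ryu [13] proved it optimal. For recent developments see Yoon and Grimmer [17] and Jang and Ryu [7]. Park and Ryu [14] also obtained the optimal order $1/N$ for the infimal displacement vector. Residual bounds yield an $O(N^{-1/2})$ upper bound for the gap vector when $\lambda<2\alpha$ and $\mu<2\beta$, as we show in Section 4. They do not tell us whether this loss of a square root is necessary, and we know of no published lower bound for (1.3).

Put
$$s=\frac\lambda\alpha,\qquad t=\frac\mu\beta,\qquad \sigma=s+t,\qquad\kappa=\frac{s-t}4,\qquad\theta=\frac s\sigma .$$
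The condition $\sigma<4$ is implicit in the composition rule of Bartz, Dao and Phan [1, Proposition 2.5], which makes $(I-\lambda A)P_C(I-\mu B)$ conically averaged in that range. We allow all $s,t>0$.

We count only evaluations of $A$ and $B$, put no restriction on the dimension, and assume $\|x^*-u\|\le R$. Theorem 3.1 identifies the minimax error exactly, for every prescribed order of evaluations and every linear combination of $x^*,y^*,Ay^*,Bx^*$. Theorem 3.3 then gives the following asymptotic equivalents for the best error after $N$ evaluations, divided by $R$.

| Quantity | $\sigma<4$ | $\sigma=4,\ s\ne t$ |
|---|---|---|
| $x^*-y^*$ | $\sqrt{\dfrac{\sigma}{4-\sigma}}\;N^{-1/2}$ | $\dfrac{2}{\sqrt{\lvert s-t\rvert}}\;N^{-1/4}$ |
| $\lambda Ay^*$ | $\sqrt{\dfrac{\sigma s(4-t)}{4(4-\sigma)}}\;N^{-1/2}$ | $\dfrac{s}{\sqrt{\lvert s-t\rvert}}\;N^{-1/4}$ |
| $\mu Bx^*$ | $\sqrt{\dfrac{\sigma t(4-s)}{4(4-\sigma)}}\;N^{-1/2}$ | $\dfrac{t}{\sqrt{\lvert s-t\rvert}}\;N^{-1/4}$ |

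Several ingredients come from earlier work. Semidefinite programs over Gram matrices were used for worst-case analysis by Drori and Teboulle [6], and for lower bounds by Drori and Taylor [5]. Instances that reveal one direction per evaluation go back to Nemirovsky and Yudin [12]. Making them insensitive to small components, in order to defeat randomized methods, follows [3, 16]. Lemma 2.4 is a finite form of an interpolation theorem of Lance [10].

Our additional device is a feasible polytope whose generating points are indexed by a tree. It turns every strictly feasible point of the semidefinite program into a hard instance, so that the lower and upper bounds coincide.

The method that attains the exact bound uses Lipschitz extensions, and we do not claim that it is efficient in arithmetic operations. Section 4 gives explicit methods of optimal order for the gap vector.

## 2. Preliminaries

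Put $U_A=I-2\alpha A$ and $U_B=I-2\beta B$. Expanding squares shows that the hypotheses on $A$ and $B$ hold if and only if $U_A$ and $U_B$ are nonexpansive.

The *state* of a solution of (1.1) is $w^*=(x^*,y^*,U_Ay^*,U_Bx^*)$. It belongs to the set
$$K=\Big\{(x,y,p,q)\in H^4:\ x=P_C\big((1-\tfrac s2)y+\tfrac s2p\big),\ \ y=P_C\big((1-\tfrac t2)x+\tfrac t2q\big)\Big\},$$
which does not depend on $A$ or $B$.

For a quadruple $w=(x,y,p,q)$ in any inner product space, write
$$d=x-y,\qquad g=p-x,\qquad h=q-y.$$
The quadruple is determined by $x,d,g,h$, and these may be chosen freely. At the state of a solution,
$$x^*-y^*=d,\qquad\lambda Ay^*=-\tfrac s2(d+g),\qquad\mu Bx^*=\tfrac t2(d-h).\tag{2.1}$$

A *target* $L$ is a linear combination of $x,y,p,q$ with real coefficients. A *form* is a function $\Phi(w)=\sum_{i,j}\Phi_{ij}\langle w_i,w_j\rangle$, where $w_1,\dots,w_4$ are the components of $w$ and $(\Phi_{ij})$ is a real symmetric matrix. The symbol $\succeq$ denotes the positive semidefinite order, for matrices and for forms. We use the forms
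$$\mathcal P=\big\langle(1-\tfrac s2)y+\tfrac s2p-x,\ x\big\rangle,\qquad\mathcal Q=\big\langle(1-\tfrac t2)x+\tfrac t2q-y,\ y\big\rangle,$$
$$\mathcal A=\|p\|^2-\|y\|^2,\qquad\mathcal B=\|q\|^2-\|x\|^2,\qquad\mathcal D=\|x\|^2-\|y\|^2,$$
$$\mathcal E=\frac{(4-\sigma)\|d\|^2+s\|g\|^2+t\|h\|^2}{\sigma},\qquad\mathcal S=\frac4\sigma(\mathcal P+\mathcal Q).$$
Since $P_C$ is firmly nonexpansive,
$$\mathcal P\ge0\quad\text{and}\quad\mathcal Q\ge0\qquad\text{on }K-K.\tag{2.2}$$

**Lemma 2.1.** *The following identities hold:*
$$\begin{aligned}4\mathcal P&=s(\mathcal A-\|g\|^2)-2\mathcal D+(s-2)\|d\|^2,\\4\mathcal Q&=t(\mathcal B-\|h\|^2)+2\mathcal D+(t-2)\|d\|^2,\end{aligned}\tag{2.3}$$
$$\theta\mathcal A+(1-\theta)\mathcal B=\mathcal E+\mathcal S.\tag{2.4}$$
*If $\sigma=4$, then every quadruple with $\mathcal P,\mathcal Q\ge0$ satisfies*
$$|\kappa|\,\|d\|^2\le\mathcal S+2\sqrt{\mathcal E}\,\max\{\|x\|,\|y\|\}.\tag{2.5}$$

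**Proof.** We have
$$\mathcal P=\tfrac s2\langle g,x\rangle+(\tfrac s2-1)\langle d,x\rangle,\qquad\mathcal Q=\tfrac t2\langle h,y\rangle+(1-\tfrac t2)\langle d,y\rangle.\tag{2.6}$$
Substitute
$$2\langle g,x\rangle=\mathcal A-\mathcal D-\|g\|^2,\qquad2\langle h,y\rangle=\mathcal B+\mathcal D-\|h\|^2,$$
$$2\langle d,x\rangle=\mathcal D+\|d\|^2,\qquad2\langle d,y\rangle=\mathcal D-\|d\|^2.$$
This gives (2.3), and adding its two lines gives (2.4).

If $\sigma=4$, then $\frac s2-1=1-\frac t2=\kappa$, so (2.6) yields
$$\kappa\|d\|^2=\mathcal P-\mathcal Q-\tfrac s2\langle g,x\rangle+\tfrac t2\langle h,y\rangle.$$
Now $|\mathcal P-\mathcal Q|\le\mathcal S$, and $s\|g\|+t\|h\|\le4\sqrt{\mathcal E}$ by the Cauchy–Schwarz inequality. This proves (2.5). ∎

**Lemma 2.2.** (Kirszbraun–Valentine; see [8]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

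**Lemma 2.3.** *Let $J:H^4\to H^m$ be given by a real $m\times4$ matrix. Let $\Psi\succeq0$ be a form with $\Psi(w)\le\|Jw\|^2$ on $K-K$. Then for every $\zeta\in H^m$ there is $w'\in H^4$ such that*
$$\Psi(w-w')\le\|Jw-\zeta\|^2\qquad\text{for all }w\in K.$$

**Proof.** Write $\Psi(w)=\|J'w\|^2$, where $J'$ is given by a real matrix and therefore has closed range. The mapping $Jw\mapsto J'w$, $w\in K$, is well defined and nonexpansive. Extend it to a nonexpansive mapping from $H^m$ into the range of $J'$. Choose $w'$ so that $J'w'$ is the value of this extension at $\zeta$. ∎

Let $E=(\mathbb R^4)^{N+1}$, with elements $z=(z^1,\dots,z^{N+1})$. Let $E_k$ be the subspace defined by $z^j=0$ for all $j>k$.

**Lemma 2.4.** (cf. Lance [10]) *Let $\xi,\zeta\in E$ and $I\subset\{1,\dots,N\}$ satisfy*
$$\sum_{j>k}\|\zeta^j\|^2\le\sum_{j\ge k}\|\xi^j\|^2\qquad(k\in I).$$
*Then there is a nonexpansive $T:E\to E$ with $T\xi=\zeta$ and $T(E_{k-1})\subset E_k$ for all $k\in I$.*

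**Proof.** Put $\tau_k(\xi)=\sum_{j\ge k}\|\xi^j\|^2$, and define $W_\xi:E\to L^2(0,\infty)$ by
$$W_\xi z=\sum_{j:\ \xi^j\ne0}\frac{\langle z^j,\xi^j\rangle}{\|\xi^j\|^2}\,\mathbf 1_{(\tau_{j+1}(\xi),\,\tau_j(\xi))}.$$
Define $W_\zeta$ in the same way. Both operators have norm at most one. The $j$th block of $W_\zeta^*\varphi$ is $\zeta^j$ times the mean of $\varphi$ over $(\tau_{j+1}(\zeta),\tau_j(\zeta))$, and is zero if $\zeta^j=0$.

Set $Tz=\zeta-W_\zeta^*W_\xi(\xi-z)$. Then $T$ is nonexpansive and $T\xi=\zeta$. If $k\in I$ and $z\in E_{k-1}$, then $W_\xi(\xi-z)=1$ almost everywhere on $(0,\tau_k(\xi))$. This interval contains $(0,\tau_{k+1}(\zeta))$, so $(Tz)^j=0$ for $j>k$. ∎

**Lemma 2.5.** (Lieder [11]) *Let $W:H\to H$ be nonexpansive with a fixed point $x^*$. If $x_1=u$ and $x_{n+1}=\frac1{n+1}u+\frac n{n+1}Wx_n$, then $\|x_n-Wx_n\|\le2\|u-x^*\|/n$.*

We now specify the model of computation.

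**Definition 2.6.** A *method* is given $H$, $C$, $\alpha,\beta,\lambda,\mu$, a point $u\in H$ and a number $R>0$. It learns about $A$ and $B$ only by evaluating them at points of $C$, and finally returns a vector $z\in H$. The points and the output may be arbitrary functions of the given data and the earlier answers. Its *error* for a target $L$ is the supremum of $\|z-L(w^*)\|/R$ over all $H,C,u,R,A,B$ and all solutions of (1.1) with $\|x^*-u\|\le R$.

A *schedule* of length $N$ is a pair $\pi=(I_A,I_B)$ of subsets of $\{1,\dots,N\}$. At step $k$, a method with this schedule evaluates $A$ once if $k\in I_A$, and $B$ once if $k\in I_B$. The points of a step are chosen before any answer of that step is received.

We write $e(\pi,L)$ for the infimum of the errors of deterministic methods with schedule $\pi$. We write $e_N(L)$ for the infimum over deterministic methods that make at most $N$ evaluations in total, choosing adaptively which mapping to evaluate.

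Let $\pi_N^{\rm full}$ be the schedule with $I_A=I_B=\{1,\dots,N\}$. For every schedule $\pi$ of length $N$ with $I_A\cap I_B=\emptyset$, we have
$$e(\pi_N^{\rm full},L)\le e_N(L)\le e(\pi,L).\tag{2.7}$$

## 3. Main results

A *chain* is a sequence of real symmetric $4\times4$ matrices
$$\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_N\succeq0 .$$
For a form $\Phi$, let $\Phi_k=\sum_{i,j}\Phi_{ij}(\Gamma_k)_{ij}$. This is the value of $\Phi$ at any quadruple with Gram matrix $\Gamma_k$. The notations $\|\xi\|_k$ and $\langle\xi,\zeta\rangle_k$, for targets $\xi,\zeta$, have the same meaning. If $\Phi\succeq0$, then $\Phi_k$ is nonincreasing in $k$. Informally, $\Gamma_k$ describes the part of the state that is still unknown after step $k$.

A chain is *admissible* for $\pi$ if
$$\begin{gathered}\|x\|_0^2\le1,\qquad\mathcal P_k\ge0,\quad\mathcal Q_k\ge0\quad(0\le k\le N),\\\|p\|_k^2\le\|y\|_{k-1}^2\quad(k\in I_A),\qquad\|q\|_k^2\le\|x\|_{k-1}^2\quad(k\in I_B).\end{gathered}\tag{3.1}$$
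Let $v(\pi,L)\in[0,\infty]$ be the supremum of $\|L\|_N$ over admissible chains. Its square is the value of a semidefinite program.

**Theorem 3.1.** *For all $s,t>0$, every schedule $\pi$ and every target $L$,*
$$e(\pi,L)=v(\pi,L).$$
*More precisely:*

(a) *If $v(\pi,L)<\infty$, then some deterministic method with schedule $\pi$ has error at most $v(\pi,L)$.*

(b) *Let $v'<v(\pi,L)$ and $\varepsilon>0$. There are a Euclidean space $H$, a polytope $C$ containing $u=0$, and finitely many pairs $(A,B)$, each with a specified solution satisfying $\|x^*\|\le1$, with the following property. For every randomized method with schedule $\pi$, one of these pairs gives $\|z-L(w^*)\|>v'$ with probability at least $1-\varepsilon$.*

**Proof.** Let $\Gamma^\circ$ be the Gram matrix of the scalars $(1,1,\frac32,\frac32)$. The chain
$$\Gamma_k=4^{-k-1}\Gamma^\circ\tag{3.2}$$
satisfies every inequality in (3.1) strictly.

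(a) Write $v=v(\pi,L)$. The chains form a convex cone, and (3.2) is a Slater point. By the Lagrange multiplier theorem [15, Theorem 28.2], there are nonnegative numbers $\rho,m_k,n_k,a_k,b_k$, with $a_k=0$ for $k\notin I_A$ and $b_k=0$ for $k\notin I_B$, such that every chain satisfies
$$\begin{aligned}\|L\|_N^2&+\rho(1-\|x\|_0^2)+\sum_{k=0}^N(m_k\mathcal P_k+n_k\mathcal Q_k)\\&+\sum_{k=1}^N\Big(a_k(\|y\|_{k-1}^2-\|p\|_k^2)+b_k(\|x\|_{k-1}^2-\|q\|_k^2)\Big)\le v^2.\end{aligned}$$
The zero chain gives $\rho\le v^2$. By scaling, the part of the left side that is linear in the chain is nonpositive.

Define the forms
$$\Psi^{j}=\rho\|x\|^2+\sum_{k=1}^j(a_k\mathcal A+b_k\mathcal B)-\sum_{k=0}^j(m_k\mathcal P+n_k\mathcal Q)\qquad(0\le j\le N).$$
Testing on chains with $\Gamma_0=\dots=\Gamma_j$ and $\Gamma_k=0$ for $k>j$, we obtain
$$\Psi^{j}\succeq a_{j+1}\|y\|^2+b_{j+1}\|x\|^2\quad(j<N),\qquad\Psi^{N}\succeq\|L\|^2.\tag{3.3}$$

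We construct $w_j=(x_j,y_j,p_j,q_j)\in H^4$, using only the first $j$ steps, so that
$$\Psi^{j}(w^*-w_j)\le\rho R^2\tag{3.4}$$
for the state $w^*=(x^*,y^*,p^*,q^*)$ of every solution with $\|x^*-u\|\le R$.

By (2.2), $\Psi^0\le\rho\|x\|^2$ on $K-K$. Lemma 2.3, with $Jw=\sqrt\rho\,x$ and $\zeta=\sqrt\rho\,u$, gives $w_0$.

Suppose that $w_j$ is known, and put $a=a_{j+1}$, $b=b_{j+1}$. Compute $\hat p=U_AP_Cy_j$ if $a>0$, and $\hat q=U_BP_Cx_j$ if $b>0$. Then $\|p^*-\hat p\|\le\|y^*-y_j\|$ and $\|q^*-\hat q\|\le\|x^*-x_j\|$. The form $\Theta=\Psi^j-a\|y\|^2-b\|x\|^2$ is positive semidefinite by (3.3). Omitting terms with zero coefficient, we get
$$\Theta(w^*-w_j)+a\|p^*-\hat p\|^2+b\|q^*-\hat q\|^2\le\rho R^2 .$$
The left side equals $\|Jw^*-\zeta\|^2$ for a known $\zeta\in H^6$ and a matrix $J$ satisfying
$$\|Jw\|^2=(\Psi^j+a\mathcal A+b\mathcal B)(w)=(\Psi^{j+1}+m_{j+1}\mathcal P+n_{j+1}\mathcal Q)(w).$$
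By (2.2), (3.3) and Lemma 2.3, there is $w_{j+1}$ satisfying (3.4).

The method returns $L(w_N)$. By (3.3) and (3.4), $\|L(w_N)-L(w^*)\|\le vR$.

(b) Choose an admissible chain with $\|L\|_N>v'$. After taking a convex combination with (3.2), we may assume that all inequalities in (3.1) are strict. Put $\Gamma_{N+1}=0$. For $1\le j\le N+1$, choose $x^j,y^j,p^j,q^j\in\mathbb R^4$ with Gram matrix $\Gamma_{j-1}-\Gamma_j$. These are the blocks of four vectors $\bar x,\bar y,\bar p,\bar q\in E$, and $\Gamma_k$ is the Gram matrix of their parts with indices $j>k$.

*Step 1: two nonexpansive mappings on $E$.* For $\delta>0$, let $\phi:E\to E$ subtract from each block its projection onto the ball of radius $\delta$ about the origin. Then $\phi$ is nonexpansive and annihilates blocks of norm at most $\delta$.

Fix $\delta<\|L\|_N-v'$ so small that Lemma 2.4 applies to $(\phi\bar y,\bar p,I_A)$ and to $(\phi\bar x,\bar q,I_B)$. This is possible because the inequalities in (3.1) are strict. We obtain nonexpansive mappings $T_A,T_B$ with $T_A\phi\bar y=\bar p$, $T_B\phi\bar x=\bar q$, and
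$$T_A(E_{k-1})\subset E_k\quad(k\in I_A),\qquad T_B(E_{k-1})\subset E_k\quad(k\in I_B).\tag{3.5}$$

*Step 2: the instances.* Let $M$ be a large integer. Let $H_0$ be the orthogonal sum of copies of $\mathbb R^4$, one for each word of length $1,\dots,N+1$ over $\{1,\dots,M\}$. For a word $\omega$ of length $N+1$, let $\omega|j$ be its prefix of length $j$. Let $J_\omega:E\to H_0$ be the isometry that places the $j$th block at $\omega|j$. Put $H=H_0\times\mathbb R$ and
$$x_\omega=(J_\omega\bar x,0),\qquad y_\omega=(J_\omega\bar y,1).$$
Let $C$ be the convex hull of $0$ and all the points $x_\omega,y_\omega$.

For a large constant $\Lambda$, the instance indexed by $\omega$ is defined by
$$U_A(z,r)=(J_\omega T_A\phi J_\omega^*z,\,-\Lambda),\qquad U_B(z,r)=(J_\omega T_B\phi J_\omega^*z,\,\Lambda).$$
These mappings are nonexpansive. Hence $A=(I-U_A)/(2\alpha)$ and $B=(I-U_B)/(2\beta)$ have the required constants.

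We show that $(x_\omega,y_\omega)$ solves (1.1). Put $\bar\nu=(1-\frac s2)\bar y+\frac s2\bar p-\bar x$. Then
$$\nu:=y_\omega-\lambda Ay_\omega-x_\omega=\big(J_\omega\bar\nu,\ 1-\tfrac s2-\tfrac s2\Lambda\big).$$
If the longest common prefix of $\omega$ and $\omega'\ne\omega$ has length $k$, then
$$\langle\nu,x_{\omega'}-x_\omega\rangle=-\sum_{j>k}\langle\bar\nu^j,x^j\rangle=-\mathcal P_k\le0 .$$
Also $\langle\nu,0-x_\omega\rangle=-\mathcal P_0\le0$, and $\langle\nu,y_{\omega'}-x_\omega\rangle\le0$ for every $\omega'$ once $\Lambda$ is large. This proves the first inequality of (1.1).

Similarly, $\nu'=x_\omega-\mu Bx_\omega-y_\omega$ satisfies $\langle\nu',y_{\omega'}-y_\omega\rangle=-\mathcal Q_k\le0$. Its last coordinate is $\frac t2\Lambda-1$, so for large $\Lambda$ it has a negative inner product with $-y_\omega$ and with every $x_{\omega'}-y_\omega$. This proves the second inequality. Finally, $\|x_\omega\|=\|x\|_0\le1$.

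*Step 3: each step reveals at most one letter.* Fix a deterministic method and choose $\omega$ uniformly at random. Consider a modified run in which, at step $k$, the blocks of $J_\omega^*z$ with indices $j\ge k$ are replaced by zero before $\phi$ is applied. By (3.5), an answer at step $k$ then depends only on the query and on $\omega|k$. By induction, the queries at step $k$ depend only on $\omega|(k-1)$, and the output depends only on $\omega|N$.

Let $(z,r)\in C$ be a query at step $k$ of the modified run. Then $\|z\|\le D:=\max\{\|\bar x\|,\|\bar y\|\}$. Given $\omega|(k-1)$, each prefix $\omega|j$ with $j\ge k$ is uniform over at least $M$ words. Hence the block of $z$ at $\omega|j$ has norm greater than $\delta$ with probability at most $D^2/(M\delta^2)$. If none of these events occurs, then $\phi$ annihilates all the replaced blocks, and the true run equals the modified run. So the two runs differ with probability at most $2N(N+1)D^2/(M\delta^2)$.

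Put $\bar L=L(\bar x,\bar y,\bar p,\bar q)$. The $H_0$-component of $L(w^*)$ is $J_\omega\bar L$, and its block at $\omega$ has norm $\|L\|_N$. Project the $H_0$-component of the modified output onto the ball of radius $\|\bar L\|$ about the origin. This does not increase its distance to $J_\omega\bar L$. The projected vector depends only on $\omega|N$, so its block at $\omega$ has norm greater than $\delta$ with probability at most $\|\bar L\|^2/(M\delta^2)$.

The numbers $D$, $\|\bar L\|$ and $\delta$ do not depend on $M$. For large $M$, the true output is therefore at distance at least $\|L\|_N-\delta>v'$ from $L(w^*)$ with probability at least $1-\varepsilon$. For a randomized method, average this estimate over its random choices and then select $\omega$. ∎

The next lemma produces admissible chains from a single quadruple.

**Lemma 3.2.** *Let $w$ be a quadruple with $x\ne0$ and $\mathcal P(w),\mathcal Q(w)\ge0$. Let $c_1,\dots,c_N\ge0$ satisfy $c_k\ge\mathcal A(w)$ for $k\in I_A$ and $c_k\ge\mathcal B(w)$ for $k\in I_B$. Then*
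$$e(\pi,L)^2\ge\frac{\|L(w)\|^2}{\|x\|^2+c_1+\dots+c_N}.$$

**Proof.** Let $\Gamma_k$ be the Gram matrix of $w$ with $\sum_{j>k}c_j$ added to every entry. This is a chain. The forms $\mathcal P,\mathcal Q$ vanish at $(1,1,1,1)$, so $\mathcal P_k,\mathcal Q_k\ge0$. Moreover,
$$\|p\|_k^2-\|y\|_{k-1}^2=\mathcal A(w)-c_k,\qquad\|q\|_k^2-\|x\|_{k-1}^2=\mathcal B(w)-c_k.$$
Divide the chain by $\|x\|^2+\sum_kc_k$ and apply Theorem 3.1. ∎

**Theorem 3.3.** *Fix $s,t>0$ and a nonzero target $L=\ell_1d+\ell_2g+\ell_3h$.*

(i) *If $\sigma<4$, then*
$$\lim_{N\to\infty}N\,e_N(L)^2=c_L:=\sigma\Big(\frac{\ell_1^2}{4-\sigma}+\frac{\ell_2^2}s+\frac{\ell_3^2}t\Big).$$

(ii) *If $\sigma=4$ and $s\ne t$, then*
$$\lim_{N\to\infty}N^{1/4}e_N(L)=\frac{2|\ell_1|}{\sqrt{|s-t|}}.$$

(iii) *If $\sigma>4$ or $s=t=2$, then $\inf_Ne_N(d)>0$.*

*All the lower bounds hold for randomized methods, in the sense of Theorem 3.1(b), and even if both mappings are evaluated at each of the $N$ steps.*

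**Proof.** *Step 1: the upper bounds.* Assume the hypothesis of (i) or (ii), so that $\mathcal E\succeq0$. Put $\chi_k=\lfloor\theta k\rfloor-\lfloor\theta(k-1)\rfloor\in\{0,1\}$. Evaluate $B$ at step 1 and $A$ at step 2. At step $k\ge3$, evaluate $A$ if $\chi_k=1$, and $B$ otherwise. By (2.7) and Theorem 3.1, it suffices to bound $\|L\|_N$ for chains admissible for this schedule. All estimates below are uniform over these chains.

We have $\|q\|_1\le1$. From $\mathcal Q_1\ge0$ we get $\|y\|_1\le|1-\frac t2|+\frac t2\le3$, and then $\|p\|_2\le3$. Thus $\|x\|_k,\|y\|_k,\|p\|_k,\|q\|_k\le3$ for $k\ge2$. Put
$$\eta_k=\|d\|_k+\|g\|_k+\|h\|_k.$$
This sequence is nonincreasing, and $\eta_2\le18$.

Let $2\le i<j\le N$. The matrix $\Gamma_i$ is the sum of the positive semidefinite matrices $\Gamma_j$ and $\Gamma_{k-1}-\Gamma_k$, $i<k\le j$. So, for any targets $\xi,\zeta$, the Cauchy–Schwarz inequality gives
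$$|\langle\xi,\zeta\rangle_j|+\sum_{k=i+1}^j\big|\langle\xi,\zeta\rangle_{k-1}-\langle\xi,\zeta\rangle_k\big|\le\|\xi\|_i\|\zeta\|_i .\tag{3.6}$$
For each of the forms
$$\mathcal A=\langle d+g,p+y\rangle,\qquad\mathcal B=\langle h-d,q+x\rangle,\qquad\mathcal D=\langle d,x+y\rangle,$$
the right side of (3.6) is at most $6\eta_i$.

For $k\ge3$, admissibility gives
$$\chi_k\mathcal A_k+(1-\chi_k)\mathcal B_k\le\|x\|_{k-1}^2-\|x\|_k^2+|\mathcal D_{k-1}-\mathcal D_k|.$$
Sums of $\chi_k-\theta$ over consecutive indices have modulus less than one. Summation by parts and (3.6) therefore give
$$\Big|\sum_{k=i+1}^j(\chi_k-\theta)(\mathcal A_k-\mathcal B_k)\Big|\le12\eta_i .$$
Combining these estimates with (2.4), we obtain
$$\sum_{k=i+1}^j(\mathcal E_k+\mathcal S_k)\le1-\|x\|_j^2+18\eta_i .\tag{3.7}$$

Taking $i=2$ gives $\sum_{k=3}^N(\mathcal E_k+\mathcal S_k)\le325$, where every $\mathcal E_k$ and $\mathcal S_k$ is nonnegative. For each $j\ge3$, some $k\in[3,j]$ thus has $\mathcal E_k+\mathcal S_k\le325/(j-2)$. By the definition of $\mathcal E$, together with (2.5) in case (ii),
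$$\eta_j\le\eta_k=O(j^{-1/4}).\tag{3.8}$$

Now let $i=\lceil\sqrt N\rceil$, and choose $j\in(N-N^{3/4},N]$ with $\mathcal S_j=O(N^{-3/4})$. Since $\mathcal E_k$ is nonincreasing, (3.7) and (3.8) yield
$$N\mathcal E_j\le1-\|x\|_j^2+o(1).\tag{3.9}$$

In case (i), the Cauchy–Schwarz inequality gives
$$\|L\|_N^2\le\|L\|_j^2\le c_L\mathcal E_j\le\frac{c_L+o(1)}N.$$

In case (ii), we have $\|y\|_j\le\|x\|_j+o(1)$ by (3.8). By (2.5) and (3.9),
$$|\kappa|\sqrt N\,\|d\|_j^2\le2\|x\|_j\sqrt{1-\|x\|_j^2}+o(1)\le1+o(1).$$
Also $\|g\|_j,\|h\|_j=O(N^{-1/2})$. Hence $N^{1/4}\|L\|_N\le|\ell_1||\kappa|^{-1/2}+o(1)$, which is the required bound.

In the remaining steps we apply Lemma 3.2 to $\pi_N^{\rm full}$ and use (2.7).

*Step 2: the lower bound in* (i). By the equality case of the Cauchy–Schwarz inequality, there is a scalar quadruple $w^0$ with $x=0$, $\mathcal E(w^0)=1$ and $L(w^0)^2=c_L$. For real $d',g',h'$ and $\tau>0$, let $w^\tau$ be the scalar quadruple with
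$$(x,d,g,h)=(\tau,\ d'/\tau,\ g'/\tau,\ h'/\tau).$$
Let $w=w^0\oplus w^\tau$, a quadruple in $\mathbb R^2$. As $\tau\to\infty$, we have $\mathcal E(w)\to1$ and, using (2.6),
$$(\mathcal P,\mathcal Q,\mathcal B)(w^\tau)\to\Big(\tfrac s2g'+(\tfrac s2-1)d',\ \ \tfrac t2h'+(1-\tfrac t2)d',\ \ 2h'-2d'\Big).$$
The right side is an invertible linear function of $(d',g',h')$. So, given $\varepsilon>0$ and $b\in\mathbb R$, we can arrange that
$$\mathcal P(w)\to\varepsilon,\qquad\mathcal Q(w)\to\varepsilon,\qquad\mathcal B(w)\to b,\qquad\mathcal A(w)\to\frac{\sigma+8\varepsilon-tb}s.\tag{3.10}$$
The last limit follows from the other three and (2.4).

Take $b=1$ and fix $\tau$ large. Lemma 3.2 applies with all $c_k=1+9\varepsilon/s$, and $\|L(w)\|^2\ge c_L$. Therefore
$$e_N(L)^2\ge\frac{c_L}{\tau^2+N(1+9\varepsilon/s)}.$$
Let $N\to\infty$ and then $\varepsilon\to0$.

*Step 3: the lower bounds in* (ii) *and* (iii). For $\tau>0$ and $c\ge0$, put
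$$x=\Big(\tau,\frac{\kappa+1}2\Big),\qquad y=\Big(\tau,\frac{\kappa-1}2\Big),$$
$$p=\frac{\sqrt{\|y\|^2+c}}{\|x\|}\,x,\qquad q=\frac{\sqrt{\|x\|^2+c}}{\|y\|}\,y .$$
Then $\|d\|=1$, $\mathcal D=\kappa$, $\mathcal A=\mathcal B=c$, and
$$\|g\|=\frac{|c-\kappa|}{\|p\|+\|x\|},\qquad\|h\|=\frac{|c+\kappa|}{\|q\|+\|y\|}.$$
By (2.3),
$$4\mathcal P=s(c-\|g\|^2)+\frac{\sigma-4}2,\qquad4\mathcal Q=t(c-\|h\|^2)+\frac{\sigma-4}2.\tag{3.11}$$

In case (ii), fix $\varepsilon>0$ and take $\tau^2=|\kappa|\sqrt N/2$ and $c=(1+\varepsilon)\kappa^2/(4\tau^2)$. Both $\|g\|^2$ and $\|h\|^2$ are asymptotic to $\kappa^2/(4\tau^2)$, so $\mathcal P,\mathcal Q>0$ for large $N$. Lemma 3.2, with all $c_k=c$, gives
$$e_N(L)^2\ge\frac{\ell_1^2+o(1)}{(1+\varepsilon/2)|\kappa|\sqrt N+O(1)}.$$
Since $\varepsilon$ is arbitrary, (ii) follows.

In case (iii), take $c=0$. If $\sigma>4$, both expressions in (3.11) are positive for a fixed large $\tau$. If $s=t=2$, both vanish. In either case Lemma 3.2 gives $e_N(d)\ge1/\|x\|$ for all $N$. ∎

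**Corollary 3.4.** *Suppose that $\sigma\le4$ and $(s,t)\ne(2,2)$. Then $x^*-y^*$, $\lambda Ay^*$ and $\mu Bx^*$ do not depend on the solution of (1.1), and their minimax errors are those in the table of Section 1. For $x^*$ itself, $e_N(x)=1$ for every $N$.*

**Proof.** The table follows from (2.1) and Theorem 3.3. Given two solutions, choose $R$ so that both first components lie within distance $R$ of $u$. A single output then approximates the corresponding quantity for both solutions as closely as we wish, which proves uniqueness.

Returning $u$ shows that $e_N(x)\le1$. Lemma 3.2, with $w=(1,1,1,1)$ and all $c_k=0$, gives the reverse inequality. ∎

Scheme (1.2) evaluates $A$ and $B$ equally often. When $s\ne t$, this is incompatible with the best constant.

**Corollary 3.5.** *Let $\sigma<4$. Along any sequence of schedules with $|I_A|,|I_B|\to\infty$,*
$$\liminf|I_A|\,e(\pi,d)^2\ge\frac s{4-\sigma},\qquad\liminf|I_B|\,e(\pi,d)^2\ge\frac t{4-\sigma}.$$
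*Consequently, such schedules can attain the constant of Theorem 3.3*(i) *for the gap vector, with $N=|I_A|+|I_B|$, only if $|I_A|/|I_B|\to s/t$.*

**Proof.** Use (3.10) with $L=d$ and $b=-\varepsilon$. For a fixed large $\tau$, Lemma 3.2 applies with $c_k=(\sigma+12\varepsilon)/s$ for $k\in I_A$, and $c_k=0$ otherwise. Since $c_L=\sigma/(4-\sigma)$, the first inequality follows.

For the second, take $b=(\sigma+9\varepsilon)/t$, with $c_k=(\sigma+10\varepsilon)/t$ for $k\in I_B$, and $c_k=0$ otherwise. The two lower bounds add up to $\sigma/(4-\sigma)$, which gives the last assertion. ∎

## 4. Applications

We first return to scheme (1.2). Under conditions (A1)–(A4) of [9] on $f$, the resolvent $T_r:H\to C$ is firmly nonexpansive and has fixed point set $EP(f)$; see [9, Lemma 2.6].

**Theorem 4.1.** *Let $s,t\in(0,2)$, let $f$ satisfy these conditions, and let $S:C\to C$ be nonexpansive. Let $x^*\in F(S)\cap\Omega\cap EP(f)$ satisfy $\|u-x^*\|\le R$, and put $y^*=P_C(x^*-\mu Bx^*)$. In (1.2) take*
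$$r_n=r>0,\qquad\alpha_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\frac n{2(n+1)}.$$
*Then*
$$\|(u_n-y_n)-(x^*-y^*)\|\le\frac{4R}{\sqrt{(2-t)n}}.$$
*No method that makes $O(n)$ evaluations of $A$ and $B$ has worst-case error $o(n^{-1/2})$ for the gap vector, even when $S=I$ and $f=0$.*

**Proof.** The mappings $I-\lambda A$ and $I-\mu B$ are nonexpansive. Hence so is
$$W=\tfrac12\big(I+SP_C(I-\lambda A)P_C(I-\mu B)T_r\big),$$
and $Wx^*=x^*$. Put $v_n=P_C(y_n-\lambda Ay_n)$. Lemma 2.5 gives $\|x_n-Sv_n\|\le4R/n$. We also have
$$\|Sv_n-x^*\|\le\|y_n-y^*\|\le\|u_n-x^*\|\le\|x_n-x^*\|\le R,$$
where the last inequality follows by induction. Therefore
$$\|u_n-x^*\|^2-\|y_n-y^*\|^2\le\|x_n-x^*\|^2-\|Sv_n-x^*\|^2\le\frac{8R^2}n.$$

At the quadruple $(u_n,y_n,U_Ay_n,U_Bu_n)-w^*$ we have $\mathcal Q\ge0$ and $\mathcal B\le0$. By (2.3),
$$(2-t)\|d\|^2\le2\mathcal D\le\frac{16R^2}n.$$
This is the stated estimate. The last assertion follows from Theorem 3.3(i). ∎

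The next method, of Peaceman–Rachford type, attains the optimal order in both regimes of Theorem 3.3. Its inner problem involves only $P_C$.

**Theorem 4.2.** *Let $\sigma\le4$ and $(s,t)\ne(2,2)$, and let $(x^*,y^*)$ solve (1.1). Starting from $x_0,y_0\in C$, define $(x_k,y_k)$ by*
$$\begin{cases}x_k=P_C\big((1-\tfrac s2)y_k+\tfrac s2U_Ay_{k-1}\big),\\ y_k=P_C\big((1-\tfrac t2)x_k+\tfrac t2U_Bx_{k-1}\big).\end{cases}\tag{4.1}$$
*Put $\bar d_n=\frac1n\sum_{k=1}^n(x_k-y_k)$ and $\varrho_k^2=\theta\|y_k-y^*\|^2+(1-\theta)\|x_k-x^*\|^2$. Then*
$$\|\bar d_n-(x^*-y^*)\|^2\le\begin{cases}\dfrac{\sigma\,\varrho_0^2}{(4-\sigma)\,n}&\text{if }\sigma<4,\\[3mm]\dfrac{\varrho_0^2}{|\kappa|}\Big(\dfrac1n+\dfrac4{\sqrt{n\min\{s,t\}}}\Big)&\text{if }\sigma=4.\end{cases}$$

**Proof.** Since $|1-\frac s2|\,|1-\frac t2|<1$, the contraction principle shows that (4.1) has a unique solution. Put
$$w_k=(x_k,\,y_k,\,U_Ay_{k-1},\,U_Bx_{k-1})-w^*\in K-K .$$
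By (2.2), (2.4) and the nonexpansiveness of $U_A$ and $U_B$,
$$0\le\mathcal E(w_k)+\mathcal S(w_k)=\theta\mathcal A(w_k)+(1-\theta)\mathcal B(w_k)\le\varrho_{k-1}^2-\varrho_k^2 .$$
Thus $\varrho_k\le\varrho_0$ and $\sum_k(\mathcal E(w_k)+\mathcal S(w_k))\le\varrho_0^2$.

If $\sigma<4$, the result follows from $\mathcal E\succeq\frac{4-\sigma}\sigma\|d\|^2$ and the convexity of the squared norm.

If $\sigma=4$, then $\|x_k-x^*\|$ and $\|y_k-y^*\|$ are at most $2\varrho_0/\sqrt{\min\{s,t\}}$. Average (2.5) over $k=1,\dots,n$, and use $\frac1n\sum_{k=1}^n\sqrt{\mathcal E(w_k)}\le\varrho_0/\sqrt n$ together with the same convexity. ∎
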